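\documentclass[manuscript,screen,nonacm]{acmart}
\usepackage{amsmath}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bN}{\bar{\mathcal{N}}}
\newcommand{\pehe}{\epsilon_{PEHE}}
\newcommand{\eF}{\hat\epsilon^{\,w}_F}

\begin{document}

\title{Finite-sample generalization bound and minimax rate for estimating causal effects from observational network data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Causal effects on a network must usually be learned from a single graph whose units share features and treatments. Cai et al.\ (2023) bounded the error of individual effect estimates by a reweighted factual loss and an Integral Probability Metric (IPM), both at the population level. We halve their constant and prove a finite-sample bound in terms of the empirical loss and the empirical IPM. The graph enters only through its \emph{reach} $\rho(s)$, the largest number of units covered by $s$ closed neighborhoods. The reach also determines the optimal error. On every graph with $N$ units and no isolated unit, the worst-case minimax risk for $2^V$ hypotheses, noise level $\sigma$ and overlap constant $W$ equals $\min\{1,(\sigma^2WV+\rho(WV))/N\}$ up to absolute constants. Earlier analyses of networked samples pay a factor given by the maximum degree or a chromatic number, and can be vacuous when this rate tends to zero. Our upper bounds extend to classes of pseudo-dimension $V$ at the cost of a factor $\log N$, by a uniform deviation inequality for read-$k$ families.
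\end{abstract}

\maketitle

\section{Introduction}
When a vaccine, a subsidy or an advertisement is given to one person, it can also change the outcomes of that person's contacts. Learning such effects from observational data raises two difficulties. The first is \textit{confounding}: the features of a unit and of its neighbors drive both treatments and outcomes. The second is \textit{dependence}: we see one network, and the feature and treatment of a well-connected unit appear in many data points. A sample of $N$ units can therefore carry much less information than $N$ independent observations.

One line of work addresses the first difficulty. Extending \cite{shalit,johansson}, Cai et al.\ \cite{cai} bound the error of individual treatment effect (ITE) estimates by a reweighted factual loss and an Integral Probability Metric (IPM). Their theorem compares population quantities, so neither the sample size nor the graph appears in it. Another line addresses the second difficulty, and obtains finite-sample bounds in which the complexity of the model is multiplied by a power of the largest neighborhood size or by a chromatic number \cite{wang,viviano,wu,chenGNN,survey}. These bounds charge every degree of freedom of the model for the largest hub of the network.

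In this paper, we identify the correct price of dependence. The idea is that a hypothesis class of complexity $K$ can exploit the accidental values of about $K$ units, and those units affect only their own neighborhoods. The price is therefore the number $\rho(K)$ of units that $K$ closed neighborhoods can cover. It is added to the usual noise term, and does not multiply it.

The paper makes four contributions. \textit{First}, we strengthen the main theorem of \cite{cai}: its constant $4$ becomes the sharp constant $2$, and its loss and IPM are replaced by their training values, with an explicit remainder (Theorem~\ref{thm:main}). \textit{Second}, under quantitative overlap we remove the IPM term and obtain a fast rate, even with inaccurate propensity scores (Theorem~\ref{thm:overlap}). \textit{Third}, we prove a matching lower bound on every graph (Theorem~\ref{thm:minimax}). \textit{Finally}, to cover neural networks without norm constraints, we prove a uniform deviation inequality for read-$k$ families whose cost is linear in $k$ (Lemma~\ref{lem:readk}).

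\section{RELATED WORK}
\textbf{Generalization bounds for causal effects}. IPM bounds for independent data are due to Shalit et al.\ \cite{shalit}. They were combined with reweighting in \cite{johansson,assaad}, and \cite{johansson} also gives finite-sample versions for independent samples. Cai et al.\ \cite{cai} carried the population bound to networks using the joint propensity score of \cite{forastiere}. Lin et al.\ \cite{lin} analyze a related balancing strategy for multi-hop interference. We take our setting and the IPM step of our argument from \cite{cai}.

\textbf{Rates under network interference}. Viviano \cite{viviano} bounds the regret of policy learning over VC classes in terms of the maximum degree, and Chen et al.\ \cite{tnet} construct doubly robust estimators. For heterogeneous effects in an additive model, Wu and Yuan \cite{wu} bound a squared edge-level error by a term of order $d/\sqrt{\tilde n}$ plus nuisance terms. Here $d$ is the size of the largest multi-hop neighborhood and $\tilde n$ is the number of units left after a buffered sample split. Their loss differs from ours, and their leading term involves only the complexity of the effects, whereas ours involves that of the outcome model. Minimax theory for average effects in designed experiments is developed in \cite{kandiros,karwa}.

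\textbf{Learning from networked samples}. The standard tool is to color a dependency graph \cite{janson,survey}, which also gives fast rates \cite{shao}. For least squares with graph neural networks, Chen et al.\ \cite{chenGNN} prove an oracle inequality in which a bound on the receptive fields enters as a multiplicative factor. The closest technique to ours is that of Wang et al.\ \cite{wang}; see also \cite{finner,gavinsky}. They replace the chromatic number by the largest number $k$ of examples that share an object, and derive learning bounds from sup-norm covers. When the examples have a common distribution, they improve this further by down-weighting examples near hubs. That step would change the target in our setting, where units in different positions have different distributions. To our knowledge, neither the characterization by $\rho$ nor a bound linear in $k$ for arbitrary classes of finite pseudo-dimension has appeared before.

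\section{PROBLEM SETUP}
We describe the causal structure, fix notation, and then state the estimands and assumptions.

\subsection{Causal Graph in Network Data}
Each unit $i\in[N]$ has a feature $x_i$, a treatment $t_i\in\{0,1\}$ and an outcome $y_i$. For example, these may be a student's prior grades, enrollment in tutoring, and exam score. As in \cite{forastiere,cai}, features influence treatments, and the outcome of a unit depends on the features and treatments of that unit and of its neighbors.

\subsection{Notations}
The network is a fixed undirected graph with no isolated unit and with maximum degree $\Delta$. Let $\cN_i$ be the set of neighbors of $i$, and let $\bN_i=\cN_i\cup\{i\}$. We write $X=(x_i)_{i\le N}$, $T=(t_i)_{i\le N}$ and $\bx_i=(i,(x_j)_{j\in\bN_i})$. The index $i$ is included so that functions may use the position of a unit, such as its degree.

The neighborhood exposure is $z_i=Z_i((t_j)_{j\in\cN_i})\in[0,1]$ for a known summary function $Z_i$. The main example is the \emph{mean exposure}, the fraction of treated neighbors. The treatment pair $a_i=(t_i,z_i)$ lies in a finite set $\mathcal A$.

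\begin{definition}[Reach]
For $s>0$, the reach of the network is
\[
\rho(s)=\max\Big\{\Big|\bigcup_{j\in S}\bN_j\Big| : S\subseteq[N],\ |S|\le\lceil s\rceil\Big\}.
\]
\end{definition}
The reach is nondecreasing and at least $2$. Directly from the definition,
\begin{equation}\label{eq:rho}
\min\{s,N\}\le\rho(s)\le\lceil s\rceil(\Delta+1),\qquad \rho(cs)\le\lceil c\rceil\,\rho(s)\quad(c>0).
\end{equation}
Throughout, $C$ denotes an absolute constant.

\subsection{Target Estimands and Assumptions}
Let $m(\bx_i,a)$ and $v(\bx_i,a)$ be the mean and variance of the potential outcome $y_i(a)$ given $\bx_i$. The ITE is $\tau(\bx,a,a')=m(\bx,a)-m(\bx,a')$. A fixed \emph{target} distribution $\pi(a|\bx)$ on $\mathcal A$ specifies the contrasts of interest.

\begin{definition}
The Precision in Estimation of Heterogeneous Effect (PEHE) of $\hat\tau$ is
\[
\pehe(\hat\tau)=\frac1N\sum_{i=1}^N\E\sum_{a,a'}\pi(a|\bx_i)\,\pi(a'|\bx_i)\,(\hat\tau-\tau)^2(\bx_i,a,a'),
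\]
where the expectation is over a fresh draw of the features. For a hypothesis $f(\bx,a)$, we write $\pehe(f)$ for the PEHE of $f(\bx,a)-f(\bx,a')$.
\end{definition}
The choice $\pi=p(t,z)$, the marginal law of the treatment pair, gives the criterion of \cite{cai}. If $\pi$ is uniform on two pairs, the PEHE is half the mean squared error of the corresponding main, spillover or total effect.

\begin{assumption}[Neighborhood interference and consistency \cite{forastiere}]\label{a:cons}
The potential outcome of unit $i$ depends on the treatments only through $a_i$, and $y_i=y_i(a_i)$.
\end{assumption}

\begin{assumption}[Features]\label{a:feat}
The features $x_1,\dots,x_N$ are independent, with arbitrary and possibly different laws.
\end{assumption}

\begin{assumption}[Unconfounded noise]\label{a:noise}
The function $m$ takes values in $[0,1]$, and the residuals $\xi_i=y_i-m(\bx_i,a_i)$ satisfy
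$\E[\exp(\sum_i\lambda_i\xi_i)\mid X,T]\le\exp(\sigma^2\|\lambda\|_2^2/2)$ for all $\lambda\in\mathbb R^N$.
\end{assumption}

\begin{assumption}[Hypothesis class]\label{a:class}
$\cF$ is a countable class of $[0,1]$-valued functions of $(\bx,a)$. Either $\cF$ is finite and $H=\log|\cF|$, or $\cF$ has pseudo-dimension at most $V\ge1$ and $H=4V\log(60N)$. For a confidence level $\delta\in(0,1)$, we set
\[
K=H+\log(4/\delta).
\]
\end{assumption}

\begin{assumption}[Overlap]\label{a:overlap}
The treatments are independent given $X$. For some $W\ge1$, the joint propensity scores $\psi_i(a)=\Pr(a_i=a\mid X)$ satisfy $\pi(a|\bx_i)\le W\psi_i(a)$ almost surely, for all $i$ and $a$.
\end{assumption}

Assumption~\ref{a:feat} allows point masses. By conditioning on $X$, our upper bounds therefore also apply to the within-sample error under arbitrarily dependent features. Assumption~\ref{a:noise} implies $\E[y_i\mid X,T]=m(\bx_i,a_i)$, a form of unconfoundedness for the whole network, and it allows correlated noise. Countability only avoids measurability questions. In Assumption~\ref{a:overlap}, each treatment may depend on all features, and overlap is required given all of them. Theorem~\ref{thm:main} does not use this assumption.

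\section{Method}
Section~\ref{sec:revisit} recalls and sharpens the population bound. Section~\ref{sec:main} gives its finite-sample form. Section~\ref{sec:minimax} turns to rates and their optimality, and Section~\ref{sec:model} applies the results to neural models. All proofs are in the appendix.

\subsection{Revisiting Weighting Regression}\label{sec:revisit}
Let $w_1,\dots,w_N\ge0$ be weights with $\sum_iw_i=N$, computed in any way from $(X,T)$, and let $w_{\max}=\max_iw_i$. Weighting regression minimizes
\[
\eF(f)=\frac1N\sum_{i=1}^Nw_i\,\big(y_i-f(\bx_i,a_i)\big)^2 .
\]
We use three probability measures on pairs $(\bx,a)$, namely the reweighted sample, the empirical target and the population target:
\[
\hat Qg=\frac1N\sum_iw_i\,g(\bx_i,a_i),\qquad
\hat Pg=\frac1N\sum_i\sum_a\pi(a|\bx_i)\,g(\bx_i,a),\qquad
Pg=\E\,\hat Pg .
\]
The expected squared loss of $f$ at $(\bx,a)$ is $\ell_f=(f-m)^2+v$. The counterfactual loss is $\epsilon_{CF}=P\ell_f$, and the noise variance is $\sigma_Y=Pv$. For a function family $G$, let $IPM_G(p,q)=\sup_{g\in G}|pg-qg|$. A subscript $\Phi$ denotes the image of a measure under $(\bx,a)\mapsto(\Phi(\bx),a)$.

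Suppose that $f(\bx,a)=h(\Phi(\bx),a)$ for an invertible representation $\Phi$, and that
\begin{equation}\label{eq:factor}
\ell_f(\bx,a)=B_\Phi\, g(\Phi(\bx),a)\qquad\text{for some }g\in G\text{ and }B_\Phi>0 .
\end{equation}
For $\pi=p(t,z)$, Theorem~1 of \cite{cai} states that
\begin{equation}\label{eq:cai}
\frac{\pehe(f)}4\le\epsilon_{CF}-\sigma_Y\le Q\ell_f+B_\Phi\, IPM_G(P_\Phi,Q_\Phi)-\sigma_Y ,
\end{equation}
where $Q$ is the reweighted population distribution. An elementary variance identity improves the first inequality.

\begin{lemma}\label{lem:two}
For every $f$, we have $\pehe(f)/2\le P(f-m)^2=\epsilon_{CF}-\sigma_Y$. Equality holds if and only if $\sum_a\pi(a|\bx)(f-m)(\bx,a)=0$ almost surely.
\end{lemma}
Thus \eqref{eq:cai} holds with $2$ in place of $4$ under its own hypotheses, and $2$ is best possible. The real work is to pass from the population to one observed network.

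\subsection{Finite-Sample Generalization Bound with Balancing Weight}\label{sec:main}
\begin{definition}\label{def:complexity}
A countable class $\cG$ of $[0,1]$-valued functions has \emph{complexity} $H$ if one of the following holds.
\begin{enumerate}
\item[(i)] $\log|\cG|\le H$.
\item[(ii)] $H=4V\log(60N)$ for some $V\ge1$, and for every finitely supported probability measure $\mu$ and every $\varepsilon\in(0,1]$, the class $\cG$ contains an $\varepsilon$-net of itself in $L_1(\mu)$ of size at most $(60/\varepsilon)^V$.
\end{enumerate}
\end{definition}

\begin{lemma}[Uniform deviations of read-$k$ families]\label{lem:readk}
Let $\omega_1,\dots,\omega_N$ be independent. For $i\in I\subseteq[N]$, let $U_i$ be a function of $(\omega_j)_{j\in B_i}$, where each $j$ lies in at most $k$ of the sets $B_i$ and $k\ge1$. Let $\cG$ have complexity $H$, and fix $\gamma\in(0,1]$ and $\eta>0$. With probability at least $1-e^{-\eta}$, for all $g\in\cG$,
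\[
(1-\gamma)\sum_{i\in I}\E g(U_i)\le\sum_{i\in I}g(U_i)+\frac{6k(H+\eta)}\gamma .
\]
\end{lemma}

The sizes of the sets $B_i$ do not appear. If they equal $d$, a coloring of the dependency graph may need on the order of $kd$ colors. A direct use of Sauer's lemma loses the same factor $d$, because swapping variables with a ghost sample creates $2^d$ versions of each $U_i$. We avoid this loss by chaining along doubly exponential scales.

To pass from $k$ to the reach, we greedily set aside the neighborhoods of a few hubs. We treat features and treatments in separate steps, so only one-hop neighborhoods appear, although $a_i$ can depend on distant features. Under Assumption~\ref{a:overlap}, let $w_i^*=\pi(a_i|\bx_i)/\psi_i(a_i)\le W$ denote the ideal balancing weight.

\begin{lemma}\label{lem:reach}
Let $\cG$ be a class of functions of $(\bx,a)$ with complexity $H$. Fix $\gamma\in(0,1]$ and $\eta>0$. Under Assumption~\ref{a:feat}, with probability at least $1-e^{-\eta}$, for all $g\in\cG$,
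\begin{equation}\label{eq:step1}
(1-\gamma)Pg\le\hat Pg+\frac{7\rho(H+\eta)}{\gamma N}.
\end{equation}
Under Assumption~\ref{a:overlap}, with probability at least $1-e^{-\eta}$, for all $g\in\cG$,
\begin{equation}\label{eq:step2}
(1-\gamma)\hat Pg\le\frac1N\sum_iw_i^*\,g(\bx_i,a_i)+\frac{7\rho(W(H+\eta))}{\gamma N}.
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:cons}--\ref{a:class}, fix $\gamma\in(0,\frac12]$. With probability at least $1-\delta$, for all $f\in\cF$ and all $\Phi,G,B_\Phi$ that satisfy \eqref{eq:factor},
\[
(1-\gamma)\frac{\pehe(f)}2\le\frac{\eF(f)}{1-\gamma}+B_\Phi\, IPM_G(\hat P_\Phi,\hat Q_\Phi)-\hat\sigma_Y+\frac{8\sigma^2w_{\max}K+10\rho(K)}{\gamma N},
\]
where $\hat\sigma_Y=\eF(m)/(1-\gamma)+\hat Pv-\hat Qv$ does not depend on $f$ or $\Phi$.
\end{theorem}

The term $\hat\sigma_Y$ is the sample counterpart of $\sigma_Y$. If $\mathrm{Var}(y_i\mid X,T)=v(\bx_i,a_i)$, then $\E\,\eF(m)=\E\,\hat Qv\le\sigma^2$, and so $\sigma_Y\le\E\hat\sigma_Y\le\sigma_Y+2\gamma\sigma^2$. For small $\gamma$, Theorem~\ref{thm:main} is therefore \eqref{eq:cai} with half the constant, with training quantities on the right, and with a remainder.

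The theorem allows arbitrarily dependent treatments, and the weights may be fitted on the same network without sample splitting. There is no term for estimating the IPM, because the proof never passes through the population IPM.

\subsection{A Minimax Perspective on the Generalization Bound}\label{sec:minimax}
Suppose the estimated joint propensity score is within a factor $\Gamma_0$ of the true one. Theorem~2 of \cite{cai} then bounds the Wasserstein distance in \eqref{eq:cai} by a multiple of $\sqrt{\log\Gamma_0}$, which does not decrease with $N$. Under overlap, the usual change of measure turns this additive error into a multiplicative one, and Lemma~\ref{lem:reach} controls the sampling error.

\begin{theorem}\label{thm:overlap}
Under Assumptions~\ref{a:cons}--\ref{a:overlap}, fix $\gamma\in(0,\frac12]$. Let $\Gamma$ be a finite, possibly random number with $w_i^*\le\Gamma w_i$ for all $i$. With probability at least $1-\delta$, for all $f\in\cF$,
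\begin{equation}\label{eq:mult}
(1-\gamma)^3\frac{\pehe(f)}2\le\Gamma\big(\eF(f)-\eF(m)\big)+\frac{\Gamma(4\sigma^2w_{\max}K+3)+14\rho(WK)}{\gamma N}.
\end{equation}
Moreover, with probability at least $1-\delta$, every minimizer $\hat f$ of $\eF$ over $\cF$ satisfies
\begin{equation}\label{eq:oracle}
\pehe(\hat f)\le C\Big(\Gamma\inf_{f\in\cF}\hat Q(f-m)^2+\frac{\Gamma(\sigma^2w_{\max}K+1)+\rho(WK)}N\Big).
\end{equation}
In particular, if $m\in\cF$ and all $w_i=1$, then
\begin{equation}\label{eq:rate}
\pehe(\hat f)\le C\,\frac{\sigma^2WK+\rho(WK)}N .
\end{equation}
\end{theorem}

For normalized inverse propensity weights built from estimates within a factor $\Gamma_0$ of $\psi_i$, one can choose $\Gamma$ with $\Gamma\le\Gamma w_{\max}\le\Gamma_0^2W$. When $m\in\cF$, such weights thus cost at most a factor $\Gamma_0^2$ in \eqref{eq:rate}.

We next show that \eqref{eq:rate} is optimal on every graph. Fix the graph, an integer $V\ge1$, and numbers $W\ge1$ and $\sigma\ge0$. A \emph{problem} consists of summary functions, a law of $(X,T)$, a target $\pi$ and a class $\cF$ with $|\cF|\le2^V$, which together satisfy Assumptions~\ref{a:feat}, \ref{a:class} and~\ref{a:overlap}. The outcomes are $y_i(a)=m(\bx_i,a)+\xi_i$, where the $\xi_i$ are i.i.d.\ $N(0,\sigma^2)$ and independent of $(X,T)$. The estimator knows the problem, and only $m\in\cF$ is unknown. Define
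\[
\mathfrak R=\sup_{\text{problems}}\ \inf_{\hat\tau}\ \max_{m\in\cF}\ \E\,\pehe(\hat\tau).
\]

\begin{theorem}\label{thm:minimax}
On every graph without isolated units, the following statements hold.
\begin{enumerate}
\item[(a)] With $r=\min\{1,(\sigma^2WV+\rho(WV))/N\}$,
\[
r/64\le\mathfrak R\le Cr .
\]
The lower bound holds already for i.i.d.\ features and the target $\pi=p(t,z)$. The upper bound is attained by least squares.
\item[(b)] If the summary functions are prescribed, for instance to be the mean exposure, the lower bound holds with $\rho(V)$ in place of $\rho(WV)$.
\item[(c)] If the graph is $d$-regular, then for any summary functions the lower bound $\frac1{48}\min\{1,V(d+1)/N\}$ holds with i.i.d.\ features, and with hypotheses that use only $t$ and $\max_{j\in\bN_i}x_j$.
\end{enumerate}
\end{theorem}

The network term is thus present even without noise and with known propensity scores. By (c), it does not come from letting hypotheses see the index of a unit. The hard instances use hypotheses that differ only on rare events. If a small-ball condition \cite{mendelson} excludes this, the reach only determines how large $N$ must be. A similar phenomenon is known for time series \cite{ziemann}.

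\begin{corollary}\label{cor:smallball}
In the setting of \eqref{eq:rate}, suppose that $P\big(|f-m|\ge\kappa\|f-m\|_{L_2(P)}\big)\ge p_0$ for all $f\in\cF$, where $\kappa,p_0>0$. If $\rho(2WK)\le p_0N/168$, then with probability at least $1-\delta$,
\[
\pehe(\hat f)\le C\,\frac{W(\sigma^2K+1)}{\kappa^2p_0N}.
\]
\end{corollary}

\subsection{Consequences for the Model Structure}\label{sec:model}
\textbf{Feature and estimation modules}. The model of \cite{cai} is one graph convolution followed by fully connected layers. It is a feedforward network applied to $x_i$ and a fixed linear aggregate of the neighbors' features. With ReLU activations, $p$ rational parameters, depth $D$ and output clipped to $[0,1]$, its pseudo-dimension is $O(pD\log p)$ \cite{bartlett}. Hence $K$ depends neither on the degrees nor on the norms of the parameters.

\textbf{Balancing weight module}. Any propensity model may be used, provided that it does not see the outcomes. In particular, our bounds require that it share no layer that is trained on the outcome loss.

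\textbf{Representation learning module}. In \cite{cai}, the IPM is computed by permuting the observed treatment pairs. This corresponds to taking $\pi$ to be their empirical law. Theorem~\ref{thm:main} covers this choice after $K$ is replaced by $K+\log|\mathcal A|$, and $|\mathcal A|\le2N^2$ for the mean exposure. Indeed, the only probabilistic step that involves $\pi$ is \eqref{eq:step1}, which is linear in $\pi$. A union bound over the point masses on $\mathcal A$ makes it hold for all of their mixtures at once.

\section{EXAMPLES}
We compare the graph-dependent terms of three approaches analytically. Coloring gives $K\chi^*/N$, where $\chi^*$ is the fractional chromatic number of the graph that joins units whose closed neighborhoods meet \cite{janson,shao}. Read-$k$ concentration with equal weights gives $K(\Delta+1)/N$ for finite classes and sup-norm covers \cite{wang}. Each $\bN_j$ is a clique of that graph, so \eqref{eq:rho} yields
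\[
\rho(K)\le\lceil K\rceil(\Delta+1)\le\lceil K\rceil\chi^* .
\]
Table~\ref{tab} shows that both inequalities can be far from tight. Its last column uses the fact that $\rho(K)$ is at most the sum of the $\lceil K\rceil$ largest values of $|\bN_j|$.

\begin{table}[h]
\caption{Order of the graph-dependent term, for $1\le K\le\sqrt N$ and fixed $\alpha\in(0,1)$.}\label{tab}
\begin{tabular}{lccc}
\toprule
Network & $K\chi^*/N$ & $K(\Delta+1)/N$ & $\rho(K)/N$\\
\midrule
Diameter two, degrees of order $\sqrt N$ & $K$ & $K/\sqrt N$ & $\lesssim K/\sqrt N$\\
One hub of degree $N/K$, other degrees bounded & $\gtrsim1$ & $1$ & $\lesssim1/K$\\
The $j$th largest degree has order $(N/j)^\alpha$ & $\gtrsim KN^{\alpha-1}$ & $KN^{\alpha-1}$ & $\lesssim(K/N)^{1-\alpha}$\\
\bottomrule
\end{tabular}
\end{table}

For example, on a power-law network with $\alpha=\frac12$ and a model with $K=\sqrt N$, both earlier terms are bounded away from zero, while ours is $O(N^{-1/4})$.

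\section{CONCLUSION}
We proved a finite-sample generalization bound for ITE estimation from one observed network, with half the constant of \cite{cai}. We also showed that the reach of the graph determines the worst-case minimax rate for finite classes up to absolute constants. Two gaps remain. For classes of finite pseudo-dimension, our upper and lower bounds differ by a factor of order at most $\log N$. For the mean exposure, the network term is located only between $\rho(V)$ and $\rho(WV)$, which agree up to a constant when $W$ is bounded.

\appendix

\section{Proof of Lemma \ref{lem:two}}
\begin{proof}
Let $u=f-m$. Given $\bx$, let $a$ and $a'$ be independent with law $\pi(\cdot|\bx)$. Then
\[
\E\big[(u(\bx,a)-u(\bx,a'))^2\mid\bx\big]=2\,\E\big[u(\bx,a)^2\mid\bx\big]-2\big(\E[u(\bx,a)\mid\bx]\big)^2 .
\]
Averaging over $\bx$ proves both claims.
\end{proof}

\section{Proof of Lemma \ref{lem:readk}}
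We use Finner's inequality \cite{finner}, which is also Lemma~4 of \cite{wang}. It states that if $F_i\ge0$ are functions of independent variables, and each variable enters at most $k$ of the $F_i$ with $k\ge1$, then $\E\prod_iF_i^{1/k}\le\prod_i(\E F_i)^{1/k}$. For $u\in[0,1]$ and $\theta\in\mathbb R$, convexity gives $e^{\theta u}\le1+(e^\theta-1)u$. Hence every $[0,1]$-valued function $u$ satisfies
\begin{equation}\label{eq:mgf}
\E\exp\Big(\frac\theta k\sum_{i\in I}u(U_i)\Big)\le\exp\Big(\frac{e^\theta-1}k\sum_{i\in I}\E u(U_i)\Big).
\end{equation}
The proof combines \eqref{eq:mgf} with the classical ghost sample and chaining devices.

\begin{proof}
We may assume $I\neq\emptyset$. Write $S_g(\omega)=\sum_{i\in I}g(U_i(\omega))$. By Markov's inequality, it suffices to prove
\begin{equation}\label{eq:goal}
\E\exp\Big(\frac\gamma{6k}\sup_{g\in\cG}\big[(1-\gamma)\E S_g-S_g\big]\Big)\le e^H .
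\end{equation}

\emph{Step 1: reduction to a cube.} Let $\omega^0,\omega^1$ be independent copies of $\omega$, and let $\beta$ be uniform on $\{0,1\}^N$ and independent of them. Put $\bar\beta=1-\beta$ and $\omega^\beta=(\omega_j^{\beta_j})_j$, and abbreviate $S_g(\beta)=S_g(\omega^\beta)$. The vectors $\omega^\beta$ and $\omega^{\bar\beta}$ are independent copies of $\omega$. By Jensen's inequality, the left side of \eqref{eq:goal} is at most $\E\exp(\gamma D(\beta)/(6k))$, where
\[
D(\beta)=\sup_{g\in\cG}\big[(1-\gamma)S_g(\bar\beta)-S_g(\beta)\big].
\]
From now on we fix $\omega^0,\omega^1$ and average over $\beta$ only. Each $\beta_j$ enters at most $k$ of the $U_i$, so \eqref{eq:mgf} holds for this average. Define a finitely supported measure $\nu$, of mass $|I|\le N$, by $\nu u=\E_\beta S_u(\beta)$. For $u\ge0$ and every $\beta$,
\begin{equation}\label{eq:atom}
S_u(\beta)\le2^N\nu u .
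\end{equation}

\emph{Step 2: finite subclasses.} Let $\theta=\gamma/2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have
\[
e^{\theta(1-\gamma)}+e^{-\theta}-2\le-\theta\gamma+2\theta^2=0 .
\]
For a fixed $g$, the Cauchy--Schwarz inequality and \eqref{eq:mgf} give
\[
\E_\beta\exp\Big(\frac\gamma{4k}\big[(1-\gamma)S_g(\bar\beta)-S_g(\beta)\big]\Big)\le\exp\Big(\frac{\nu g}{2k}\big(e^{\theta(1-\gamma)}+e^{-\theta}-2\big)\Big)\le1 .
\]
Let $M(\beta)$ be the maximum of the square bracket over a finite set $\cG_0\subseteq\cG$ that does not depend on $\beta$. Then
\begin{equation}\label{eq:M}
\E_\beta\, e^{\gamma M/(4k)}\le|\cG_0| .
\end{equation}
In case (i) of Definition~\ref{def:complexity}, take $\cG_0=\cG$. Jensen's inequality gives $\E_\beta e^{\gamma D/(6k)}\le|\cG|^{2/3}\le e^H$, as required. We now consider case (ii).

\emph{Step 3: chaining.} Put $L=\log(60N)\ge4$ and $J=\lceil\log_2N\rceil\le\frac32L$. For $0\le l\le J$, let $\theta_l=2^lL$. Apply (ii) to $\nu/|I|$ with radius $e^{-\theta_l}/N$. This gives a set $\cG_l\subseteq\cG$ that is an $e^{-\theta_l}$-net in $L_1(\nu)$, with
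\[
|\cG_l|\le e^{V(L+\theta_l)}\le e^{2V\theta_l}.
\]
These nets do not depend on $\beta$. Let $p_l(g)$ be a nearest point to $g$ in $\cG_l$, and define
\[
\Lambda_l(\beta)=\max_{g\in\cG_{l+1}}S_{|g-p_l(g)|}(\beta),\qquad R(\beta)=1+\sum_{l=0}^{J-1}\Lambda_l(\beta).
\]
Given $g\in\cG$, set $g_J=p_J(g)$ and $g_l=p_l(g_{l+1})$ for $l<J$. Since $\theta_J\ge N$, \eqref{eq:atom} gives $S_{|g-g_J|}(\beta)\le2^Ne^{-N}\le1$. Hence $|S_g(\beta)-S_{g_0}(\beta)|\le R(\beta)$ for every $\beta$, and
\begin{equation}\label{eq:D}
D(\beta)\le M(\beta)+R(\beta)+R(\bar\beta).
\end{equation}

Each function $u=|g-p_l(g)|$ takes values in $[0,1]$ and has $\nu u\le e^{-\theta_l}$. By \eqref{eq:mgf} with $\theta=\theta_l$, we get $\E_\beta\exp(\theta_lS_u/k)\le e^{1/k}\le e$. Summing over $g\in\cG_{l+1}$ yields
\[
\E_\beta\, e^{\theta_l\Lambda_l/k}\le e^{4V\theta_l+1}\le e^{5V\theta_l}.
\]
Since $\sum_l1/\theta_l\le2/L\le1$, H\"older's inequality gives
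\begin{equation}\label{eq:R}
\E_\beta\, e^{R/k}\le e\prod_{l<J}\big(\E_\beta\, e^{\theta_l\Lambda_l/k}\big)^{1/\theta_l}\le e^{1+5VJ}\le e^{8VL}.
\end{equation}

\emph{Step 4: conclusion.} Apply H\"older's inequality to \eqref{eq:D} with weights $\frac23,\frac16,\frac16$. Using $\gamma\le1$, $R\ge0$, \eqref{eq:M} and \eqref{eq:R},
\[
\E_\beta\, e^{\gamma D/(6k)}\le\big(\E_\beta\, e^{\gamma M/(4k)}\big)^{2/3}\big(\E_\beta\, e^{R/k}\big)^{1/3}\le e^{4VL/3+8VL/3}=e^H .
\]
Averaging over $\omega^0,\omega^1$ proves \eqref{eq:goal}.
\end{proof}

\section{Proof of Lemma \ref{lem:reach}}
\begin{proof}
We first prove a general statement. Let $\omega_1,\dots,\omega_N$ be independent, and let $U_i$ be a function of $(\omega_j)_{j\in\bN_i}$. Let $\cG'$ have complexity $H$, and suppose that $A\ge1$ satisfies $A\,\E g(U_i)\le1$ for all $i$ and all $g\in\cG'$. We claim that with probability at least $1-e^{-\eta}$, for all $g\in\cG'$,
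\begin{equation}\label{eq:general}
(1-\gamma)A\sum_{i=1}^N\E g(U_i)\le A\sum_{i=1}^Ng(U_i)+\frac7\gamma\,\rho\big(A(H+\eta)\big).
\end{equation}

Let $s=\lceil A(H+\eta)\rceil$. Choose $s$ units one after another, with repetitions allowed, each time taking a unit whose closed neighborhood covers the most units not yet covered. Let $I$ be the set of units left uncovered, so that $N-|I|\le\rho(s)$. At each step, any unit $j$ would have covered at least $|\bN_j\cap I|$ new units. Therefore $s\,|\bN_j\cap I|\le N-|I|\le\rho(s)$.

The graph is undirected, so $\omega_j$ can enter $U_i$ only if $i\in\bN_j$. Thus each $\omega_j$ enters at most $k=\rho(s)/s$ of the variables $(U_i)_{i\in I}$. If $I$ is nonempty, then $k\ge1$, because $i\in\bN_i\cap I$ for $i\in I$. Lemma~\ref{lem:readk} then gives
\[
(1-\gamma)A\sum_{i\in I}\E g(U_i)\le A\sum_{i\in I}g(U_i)+\frac{6\rho(s)}\gamma ,
\]
and this is trivial if $I$ is empty. The remaining units satisfy $A\sum_{i\notin I}\E g(U_i)\le\rho(s)$ and $g(U_i)\ge0$. This proves \eqref{eq:general}.

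For \eqref{eq:step1}, take $\omega_j=x_j$, $U_i=\bx_i$ and $A=1$, and let $\cG'$ consist of the functions $\bx\mapsto\sum_a\pi(a|\bx)g(\bx,a)$. A net for $\cG$ in $L_1(\mu\otimes\pi)$ gives a net for $\cG'$ in $L_1(\mu)$, so $\cG'$ has complexity $H$.

For \eqref{eq:step2}, condition on $X$ and take $\omega_j=t_j$, $U_i=(i,a_i)$ and $A=W$. Let $\cG'$ consist of the functions
\[
g'(i,a)=\frac{\pi(a|\bx_i)}{W\psi_i(a)}\,g(\bx_i,a),\qquad g\in\cG,
\]
with $0/0=0$. By Assumption~\ref{a:overlap}, the multiplier is a fixed function with values in $[0,1]$, so $\cG'$ has complexity $H$. Moreover, $W\,\E[g'(U_i)\mid X]=\sum_a\pi(a|\bx_i)g(\bx_i,a)\le1$ and $Wg'(U_i)=w_i^*g(\bx_i,a_i)$. Dividing \eqref{eq:general} by $N$ gives \eqref{eq:step2}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
We use Haussler's bound \cite[Corollary~3]{haussler}: in a $[0,1]$-valued class of pseudo-dimension at most $V$, every subset that is $\varepsilon$-separated in $L_1$ of a probability measure has at most $e(V+1)(2e/\varepsilon)^V\le(30/\varepsilon)^V$ elements, for $\varepsilon\in(0,1]$. A maximal separated subset is a net. Since $|(f-m)^2-(f'-m)^2|\le2|f-f'|$, the class $\{(f-m)^2:f\in\cF\}$ has complexity $H$.

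We also need a fixed-design estimate, which follows from the standard offset argument (see \cite{liang}).

\begin{lemma}\label{lem:noise}
Under Assumptions~\ref{a:cons}, \ref{a:noise} and~\ref{a:class}, fix $\gamma\in(0,1]$. With probability at least $1-\delta/2$, for all $f\in\cF$,
\[
\big|\eF(f)-\eF(m)-\hat Q(f-m)^2\big|\le\gamma\,\hat Q(f-m)^2+\frac{4\sigma^2w_{\max}K+3}{\gamma N}.
\]
\end{lemma}

\begin{proof}
Condition on $(X,T)$, which fixes the weights. Let $u_i=(f-m)(\bx_i,a_i)$. The left side equals $\frac2N|\sum_iw_iu_i\xi_i|$, so we may assume $\sigma>0$. For $\lambda=\gamma/(2\sigma^2w_{\max})$, Assumption~\ref{a:noise} gives
\[
\E\exp\Big(\lambda\Big[\pm2\sum_iw_iu_i\xi_i-\gamma\sum_iw_iu_i^2\Big]\Big)\le\exp\Big((2\lambda^2\sigma^2w_{\max}-\lambda\gamma)\sum_iw_iu_i^2\Big)=1 .
\]
So for each fixed $f$, with probability at least $1-2e^{-K}$,
\begin{equation}\label{eq:offset}
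2\Big|\sum_iw_iu_i\xi_i\Big|\le\gamma\sum_iw_iu_i^2+\frac{2\sigma^2w_{\max}K}\gamma .
\end{equation}
If $H=\log|\cF|$, a union bound finishes the proof, since $2e^{H-K}=\delta/2$.

Otherwise, take a $1/N$-net of $\cF$ in $L_1(\hat Q)$ of size at most $(30N)^V$. Outside an event of probability at most $2((30N)^V+N)e^{-K}\le\delta/2$, inequality \eqref{eq:offset} holds on the net and $\max_i|\xi_i|\le\sigma\sqrt{2K}$. For any $f$, some net point has a vector $u'$ with $\sum_iw_i|u_i-u_i'|\le1$, and hence with $\sum_iw_iu_i'^2\le\sum_iw_iu_i^2+2$. Therefore
\[
2\Big|\sum_iw_iu_i\xi_i\Big|\le\gamma\sum_iw_iu_i^2+2+\frac{2\sigma^2w_{\max}K}\gamma+2\sigma\sqrt{2K}.
\]
The claim follows from $2\sigma\sqrt{2K}\le2\sigma^2K+1$ and $w_{\max}\ge1\ge\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $u=f-m$. Apply Lemma~\ref{lem:two}, inequality \eqref{eq:step1} with $\eta=\log(4/\delta)$, and Lemma~\ref{lem:noise}. With probability at least $1-3\delta/4$, for all $f\in\cF$,
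\begin{align}
(1-\gamma)\frac{\pehe(f)}2&\le\hat Pu^2+\frac{7\rho(K)}{\gamma N},\label{eq:e1}\\
(1-\gamma)\,\hat Qu^2&\le\eF(f)-\eF(m)+\frac{4\sigma^2w_{\max}K+3}{\gamma N}.\label{eq:e2}
\end{align}
Condition \eqref{eq:factor} gives $\hat P\ell_f-\hat Q\ell_f\le B_\Phi\, IPM_G(\hat P_\Phi,\hat Q_\Phi)$ for every sample. Since $\ell_f=u^2+v$, this reads
\[
\hat Pu^2\le\hat Qu^2+B_\Phi\, IPM_G(\hat P_\Phi,\hat Q_\Phi)-(\hat Pv-\hat Qv).
\]
Insert this into \eqref{eq:e1}, and bound $\hat Qu^2$ by \eqref{eq:e2}. The theorem follows from $1/(1-\gamma)\le2$ and $6\le3\rho(K)$.
\end{proof}

\section{Proof of Theorem \ref{thm:overlap}}
\begin{proof}
By \eqref{eq:step2} and $w_i^*\le\Gamma w_i$, with probability at least $1-\delta/4$, for all $f\in\cF$,
\begin{equation}\label{eq:e3}
(1-\gamma)\,\hat Pu^2\le\Gamma\,\hat Qu^2+\frac{7\rho(WK)}{\gamma N}.
\end{equation}
Multiply \eqref{eq:e1} by $(1-\gamma)^2$, and then apply \eqref{eq:e3} and \eqref{eq:e2} in turn. Since $\rho(K)\le\rho(WK)$, this gives \eqref{eq:mult}.

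Now take $\gamma=\frac12$. On the same event, Lemma~\ref{lem:noise} shows that for every $f\in\cF$,
\[
\eF(\hat f)-\eF(m)\le\eF(f)-\eF(m)\le\frac32\hat Q(f-m)^2+\frac{8\sigma^2w_{\max}K+6}N .
\]
Together with \eqref{eq:mult}, this proves \eqref{eq:oracle}.

If all $w_i=1$, we may take $\Gamma=W$, and if $m\in\cF$ the infimum vanishes. When $WK\le N$, we have $W\le WK\le\rho(WK)$ by \eqref{eq:rho}, which gives \eqref{eq:rate}. When $WK>N$, we have $\rho(WK)=N$, and \eqref{eq:rate} follows from $\pehe(\hat f)\le2$.
\end{proof}

\section{Proof of Theorem \ref{thm:minimax}}
\begin{proof}
\emph{Upper bound.} The least squares estimator does not depend on $\delta$. For $\delta=e^{-\eta}$, we have $K\le(3+\eta)V$. By \eqref{eq:rate} and \eqref{eq:rho}, its PEHE exceeds $C(4+\eta)(\sigma^2WV+\rho(WV))/N$ with probability at most $e^{-\eta}$. Integrating over $\eta$, and using $\pehe(\hat f)\le2$, gives $\mathfrak R\le Cr$.

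\emph{Assouad's argument} (see \cite{tsybakov}). The PEHE is a squared $L_2$ distance between functions of $(\bx,a,a')$. Each construction below has a class $\{m_\theta:\theta\in\{0,1\}^V\}$ and disjoint regions $D_1,\dots,D_V$ of values of $\bx$ with two properties:
\begin{itemize}
\item On $D_l$, the effect of $m_\theta$ equals $\theta_l\tau_l$ for a fixed function $\tau_l$. We write $q_l=\|\tau_l\|^2_{D_l}$.
\item If $\theta$ and $\theta'$ differ in one coordinate, the laws of the data are within total variation distance $\frac12$.
\end{itemize}
Every $\hat\tau$ satisfies $\|\hat\tau\|_{D_l}^2+\|\hat\tau-\tau_l\|_{D_l}^2\ge q_l/2$. Let $\theta,\theta'$ differ only in coordinate $l$, and integrate this inequality against the minimum of their laws, which has mass at least $\frac12$. The two risks on $D_l$ then sum to at least $q_l/4$. Averaging over $\theta$ and summing over $l$ gives
\begin{equation}\label{eq:assouad}
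\max_\theta\E_\theta\,\pehe(\hat\tau)\ge\frac18\sum_{l=1}^Vq_l .
\end{equation}

\emph{A design for part (a).} Suppose we are given a set $S\subseteq[N]$ and a neighbor $n(i)\in\cN_i$ of each unit, such that at most one of $i$ and $n(i)$ lies in $S$. Let $z_i=t_{n(i)}$, and let the features be independent fair bits. Given $X$, draw the treatments independently as follows. For $j\in S$, let $t_j=1-x_j$ with probability $1/(2W)$, and let $t_j=x_j$ otherwise. For $j\notin S$, let $t_j$ be a fair bit.

Marginally, the treatments are independent fair bits, so $\pi=p(t,z)$ is uniform on $\{0,1\}^2$. Also $\psi_i(a)\ge1/(4W)$ for all $a\in\{0,1\}^2$, so Assumption~\ref{a:overlap} holds. Finally,
\begin{equation}\label{eq:rare}
\Pr(x_j=0,\ t_j=1)=\frac1{4W}\qquad(j\in S).
\end{equation}

\emph{The network term.} Let $S$ be a smallest set whose closed neighborhoods cover $\rho(WV)$ units, and let $\bar S$ be the covered set. Then $|S|\le\lceil WV\rceil$. Every $j\in S$ has a neighbor outside $S$. Otherwise $\cN_j$ would be a nonempty subset of $S\setminus\{j\}$, and $S\setminus\{j\}$ would cover the same units.

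Choose $n(i)\notin S$ for $i\in S$, and $n(i)\in S$ for $i\in\bar S\setminus S$. For $i\notin\bar S$, choose any neighbor, which necessarily lies outside $S$. For $i\in\bar S$, exactly one of $i$ and $n(i)$ lies in $S$, and we call it $c(i)$.

Split $S$ into possibly empty groups $S_1,\dots,S_V$ of size at most $\lceil W\rceil\le2W$. Let $D_l$ consist of the $\bx_i$ with $i\in\bar S$ and $c(i)\in S_l$. On $D_l$, define
\[
m_\theta(\bx_i,(t,z))=\theta_l\,(1-x_{c(i)})\cdot
\begin{cases}t,& c(i)=i,\\ z,& c(i)=n(i),\end{cases}
\]
and put $m_\theta=0$ for $i\notin\bar S$. At the observed pair, the value on $D_l$ is $\theta_l(1-x_{c(i)})t_{c(i)}$. The data therefore depend on $\theta_l$ only if some $j\in S_l$ has $(x_j,t_j)=(0,1)$. By \eqref{eq:rare}, this event has probability at most $\frac12$, which proves the total variation condition.

Each $i\in\bar S$ contributes $1/(4N)$ to $\sum_lq_l$. Indeed, $x_{c(i)}=0$ with probability $\frac12$, and two independent fair bits differ with probability $\frac12$. By \eqref{eq:assouad},
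\begin{equation}\label{eq:lb1}
\mathfrak R\ge\frac{\rho(WV)}{32N}.
\end{equation}

\emph{The noise term.} If $\sigma=0$ or $V>N$, then \eqref{eq:lb1} already proves (a). Otherwise, properly two-color a spanning tree of each component. Let $S$ be the larger color class, so that $|S|\ge N/2$, and let $n(i)$ be a tree neighbor of $i$. Split $S$ into groups $S_1,\dots,S_V$ of size at most $\lceil N/V\rceil\le2N/V$. With $b^2=\min\{1,2\sigma^2WV/N\}$, define
\[
m_\theta(\bx_i,(t,z))=b\,\theta_l\,(1-x_i)\,t\qquad(i\in S_l),
\]
and put $m_\theta=0$ for $i\notin S$. By \eqref{eq:rare}, the Kullback--Leibler divergence between two laws that differ only in $\theta_l$ is
\[
|S_l|\cdot\frac1{4W}\cdot\frac{b^2}{2\sigma^2}\le\frac{Nb^2}{4\sigma^2WV}\le\frac12 .
\]
Pinsker's inequality bounds their total variation distance by $\frac12$. Since $\sum_lq_l=|S|b^2/(4N)\ge b^2/8$, we get $\mathfrak R\ge b^2/64$. Together with \eqref{eq:lb1},
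\[
64\,\mathfrak R\ge\max\Big\{\frac{2\rho(WV)}N,\ \min\Big\{1,\frac{2\sigma^2WV}N\Big\}\Big\}\ge r .
\]

\emph{Part (b).} For the network term, let all features and treatments be independent fair bits, and let $\pi(\cdot|\bx_i)$ be the law of $a_i$. Assumption~\ref{a:overlap} then holds for every $W\ge1$. Take $S=\{j_1,j_2,\dots\}$ of size at most $V$ that covers $\rho(V)$ units. For each covered $i$, choose $c(i)\in S\cap\bN_i$. Set $m_\theta=\theta_l(1-x_{j_l})t$ when $c(i)=j_l$, and $m_\theta=0$ on uncovered units. The data depend on $\theta_l$ only if $x_{j_l}=0$, and $\sum_lq_l=\rho(V)/(4N)$. This gives the lower bound $\rho(V)/(32N)$.

For the noise term, use the features, treatments and hypotheses of the noise construction above with $S=[N]$, keeping the prescribed summary functions. The law of $z_i$ given $X$ depends only on $\bx_i$. Let $\pi(\cdot|\bx_i)$ draw $z$ from this law and, independently, a fair bit $t$. Then $\pi\le W\psi_i$, and the same computation gives the lower bound $b^2/64$. The two bounds combine as before.

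\emph{Part (c).} We may assume $V\le N$. Let the treatments be fair bits independent of everything else, and let $\pi(\cdot|\bx_i)$ be the law of $a_i$. Let each feature equal $l$ with probability $1/(2N)$ for $l=1,\dots,V$, and equal $0$ otherwise. Let $D_l=\{\bx_i:\max_{j\in\bN_i}x_j=l\}$. Set $m_\theta=\theta_lt$ on $D_l$, and $m_\theta=0$ where the maximum is $0$. The data depend on $\theta_l$ only if some feature equals $l$, which has probability at most $\frac12$. Since $1-e^{-x/2}\ge\frac13\min\{1,x\}$ for $x\ge0$,
\[
\sum_lq_l=\frac12\Big(1-\Big(1-\frac V{2N}\Big)^{d+1}\Big)\ge\frac16\min\Big\{1,\frac{V(d+1)}N\Big\}.
\]
Now apply \eqref{eq:assouad}.
\end{proof}

\section{Proof of Corollary \ref{cor:smallball}}
\begin{proof}
Put $\zeta=(8\sigma^2K+6)/N$ and $b^2=17W\zeta/p_0$. Let $\cG$ be the class of indicators of the sets $\{f>m+b\}\cup\{f'<m-b\}$ with $f,f'\in\cF$. This class has complexity $2H$. In the finite case this is clear. Otherwise, each of the two families of sets has VC dimension at most $V$, and pairing their $\varepsilon/2$-nets gives an $\varepsilon$-net of $\cG$ of size at most $(60/\varepsilon)^{2V}$.

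Apply both parts of Lemma~\ref{lem:reach} with $\gamma=\frac12$ and $\eta=\log(4/\delta)$. With probability at least $1-\delta/2$, for all $g\in\cG$,
\[
\frac14Pg\le W\hat Qg+\frac{21\rho(2WK)}N\le W\hat Qg+\frac{p_0}8 .
\]
Suppose that $\kappa\|f-m\|_{L_2(P)}>b$. The indicator $g$ of $\{|f-m|>b\}$ then has $Pg\ge p_0$, and so
\[
\hat Q(f-m)^2\ge b^2\,\hat Qg\ge\frac{b^2p_0}{8W}>2\zeta .
\]
On the other hand, Lemma~\ref{lem:noise} with $\gamma=\frac12$ and $\eF(\hat f)\le\eF(m)$ give $\hat Q(\hat f-m)^2\le2\zeta$ with probability at least $1-\delta/2$. Hence $P(\hat f-m)^2\le b^2/\kappa^2$, and Lemma~\ref{lem:two} finishes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{assaad} S. Assaad, S. Zeng, C. Tao, S. Datta, N. Mehta, R. Henao, F. Li, and L. Carin. Counterfactual representation learning with balancing weights. \emph{AISTATS}, 2021.
\bibitem{bartlett} P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR} 20, 2019.
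\bibitem{cai} R. Cai, Z. Yang, W. Chen, Y. Yan, and Z. Hao. Generalization bound for estimating causal effects from observational network data. arXiv:2308.04011, 2023.
\bibitem{chenGNN} J. Chen, C. Donnat, O. Klopp, and J. Schmidt-Hieber. Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115, 2026.
\bibitem{tnet} W. Chen et al. Doubly robust causal effect estimation under networked interference via targeted learning. arXiv:2405.03342, 2024.
\bibitem{finner} H. Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1992.
\bibitem{forastiere} L. Forastiere, E. Airoldi, and F. Mealli. Identification and estimation of treatment and interference effects in observational studies on networks. \emph{JASA} 116, 2021.
\bibitem{gavinsky} D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan. A tail bound for read-$k$ families of functions. arXiv:1205.1478, 2012.
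\bibitem{haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69, 1995.
\bibitem{janson} S. Janson. Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms} 24, 2004.
\bibitem{johansson} F. Johansson, U. Shalit, N. Kallus, and D. Sontag. Generalization bounds and representation learning for estimation of potential outcomes and causal effects. \emph{JMLR} 23, 2022.
\bibitem{kandiros} V. Kandiros, C. Harshaw, and F. S\"avje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.
\bibitem{karwa} V. Karwa and E. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.
\bibitem{liang} T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
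\bibitem{lin} X. Lin, H. Bao, and H. Kashima. Treatment effect estimation with differentiated networked effect on graph data. arXiv:2605.24358, 2026.
\bibitem{mendelson} S. Mendelson. Learning without concentration. \emph{J. ACM} 62, 2015.
\bibitem{shalit} U. Shalit, F. Johansson, and D. Sontag. Estimating individual treatment effect: generalization bounds and algorithms. \emph{ICML}, 2017.
\bibitem{shao} X. Shao and G. Wu. Sharper risk bound for multi-task learning with multi-graph dependent data. arXiv:2502.18167, 2025.
\bibitem{tsybakov} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{viviano} D. Viviano. Policy targeting under network interference. arXiv:1906.10258, 2019.
\bibitem{wang} Y. Wang, Z.-C. Guo, and J. Ramon. Learning from networked examples. \emph{ALT}, 2017. arXiv:1405.2600.
\bibitem{wu} Y. Wu and Y. Yuan. Estimating heterogeneous causal effect on networks via orthogonal learning. arXiv:2509.18484, 2025.
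\bibitem{survey} R.-R. Zhang and M.-R. Amini. Generalization bounds for learning under graph-dependence: a survey. arXiv:2203.13534, 2022.
\bibitem{ziemann} I. Ziemann and S. Tu. Learning with little mixing. \emph{NeurIPS}, 2022.
\end{thebibliography}

\end{document}
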